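# A Short Proof of the Oracle Inequality for Super-Learning of a Dynamic Treatment Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the finite sample oracle inequality that supports the super-learner of Luedtke and van der Laan for an optimal dynamic treatment rule. Its published proofs split the error into two remainder terms, bound the tails of each by Bernstein's inequality, and convert the tail bounds into expectations. We prove it from a single exponential moment of the difference between two candidates' losses. The only analytic tools are Jensen's inequality and the bounds $1+x\le e^x\le 1+x+x^2$ for $|x|\le 1$. The proof covers the full statement, including arbitrary splitting schemes, the data-dependent oracle and every leading constant $1+\lambda>1$. It also yields an explicit constant and a deviation bound.

**Keywords:** cross-validation; dynamic treatment; exponential moment; oracle inequality; super-learner

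## 1 Introduction

Suppose that each subject in a study is treated at two successive times, with covariates recorded before each decision and an outcome recorded at the end. An optimal dynamic treatment rule uses the covariates to choose the treatments that make the mean outcome largest. Luedtke and van der Laan [1] estimate this rule by super-learning: they fit a library of algorithms and let cross-validation choose a convex combination of the fits.

Their main guarantee, Theorem 2 of [1], compares this choice with that of an oracle who knows the data distribution. The expected excess risk of the cross-validated choice is at most $1+\lambda$ times that of the oracle, plus a remainder that is logarithmic in the number of combinations. In this article we give a short and self-contained proof of that theorem.

### 1.1 State of the art

Luedtke and van der Laan obtain the theorem by citing van der Laan, Dudoit and van der Vaart [2]. Proofs of this inequality and its variants also appear in van der Laan and Dudoit [3], Dudoit and van der Laan [4], and van der Vaart, Dudoit and van der Laan [5]. These proofs have four steps.

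1. Multiples of the empirical cross-validated risk are added and subtracted. This leaves one remainder for the selector and another for the oracle.
2. Each remainder is bounded, split by split, by the maximum of a shifted empirical process.
3. Bernstein's inequality is applied to both processes, and a variance condition is used to make the exponents linear in the threshold.
4. The tail bounds are converted into bounds on expected maxima, either by a union bound and integration or by a separate maximal inequality.

Blanchard and Massart [6] give a shorter proof for a single split. They apply Bernstein's inequality to the difference between the loss of a candidate and that of the oracle, which is fixed once the training sample is given. With several splits the oracle also depends on the validation observations, so their argument does not apply directly. Comparing with a fixed candidate instead gives a weaker conclusion, as Example 2 shows.

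Risk bounds obtained directly from exponential moments are well established; see Barron and Cover [7], Zhang [8] and Catoni [9]. Van Erven et al. [10] relate such moments to the variance condition used here, and Grünwald, Pérez-Ortiz and Mhammedi [11] develop a calculus for them. The relative PAC-Bayesian bounds of Audibert [12, Section 2.3] and Catoni [9] compare two data-dependent estimators by indexing loss differences by pairs. Blum, Kalai and Langford [13] use convexity to pass from one split to several.

### 1.2 A pairwise proof of the oracle inequality

To each ordered pair of the $K$ candidate combinations we attach a positive random variable with mean at most one. However a pair is chosen, Jensen's inequality bounds the expected logarithm of its variable by $\log K^2$. For the pair formed by the selector and the oracle, this bound rearranges into the theorem.

Steps 1 and 2 disappear because the selector is compared directly with the oracle. Steps 3 and 4 disappear because no tail probability is computed. From the proof of Bernstein's inequality we keep only the initial quadratic bound on the exponential, and we need neither Markov's inequality nor an optimization of the exponent. One could also shorten the earlier proofs by using exponential moments in steps 3 and 4, but that would leave steps 1 and 2 and two separate maximal bounds.

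The exponential moment method, the use of pairs, and the final ratio $(1+\delta)/(1-\delta)$, which also appears in [6], are all borrowed from the works above. Our contribution is to combine them so that the full cross-validation theorem follows from one application of Jensen's inequality. We are not aware of an earlier proof of the theorem in this form.

### 1.3 Organization of article

Section 2 sets up the selection problem. Section 3.1 states the oracle inequality and a deviation version of it, and Section 3.2 treats the first time point. Section 4 gives two examples, and Section 5 is a discussion. Appendix A contains the whole proof of the oracle inequality and uses none of the cited results. Appendix B proves the two extensions.

## 2 Formulation of the selection problem

### 2.1 Parameter of interest

We follow the notation of [1]. The data are i.i.d. copies $O_1,\dots,O_n$ of
$$O=(L(0),A(0),L(1),A(1),Y)\sim P_0 .$$
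Here $L(j)$ denotes the covariates at time $j$, $A(j)$ records treatment and censoring, and $Y$ is the outcome. The first decision may use a summary $V(0)$ of the baseline covariates. The second may use a summary $X=(A(0),V(1))$ of the history.

A real-valued latent function $f$ defines the second time point rule that treats when $f(X)>0$. A loss $L_{2,g_0}$, which may involve the treatment and censoring mechanism $g_0$, maps $f$ to a function $L_{2,g_0}(f)$ of $O$. The target is a risk minimizer over measurable functions,
$$f_{20}\in\arg\min_f P_0L_{2,g_0}(f).$$

We write $Ph=\int h\,dP$ and $\operatorname{Var}_{P_0}h=P_0(h-P_0h)^2$. When $h$ is a random function, these operations integrate over its argument only.

### 2.2 The selector and the oracle

Let $B_n\in\{0,1\}^n$ be independent of the data and have exactly $np_n$ entries equal to one, where $0<p_n<1$. Its distribution is otherwise arbitrary. The observations with $B_n(i)=0$ form the training sample, with empirical distribution $P^0_{n,B_n}$. The others form the validation sample, with empirical distribution $P^1_{n,B_n}$. For $U$-fold cross-validation, we condition on the partition and let $B_n$ indicate a uniformly chosen fold.

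Given estimators $\hat f_{2,1},\dots,\hat f_{2,J}$ and a grid $G_n$ of $K(n)$ points in the simplex $\Delta_{J-1}$, put $\hat f_{2,\alpha}=\sum_j\alpha_j\hat f_{2,j}$. For $\alpha\in G_n$, define the excess loss and the cross-validated excess risk by
$$\ell_\alpha=L_{2,g_0}\big(\hat f_{2,\alpha}(P^0_{n,B_n})\big)-L_{2,g_0}(f_{20}),\qquad R_n(\alpha)=E_{B_n}P_0\ell_\alpha .$$
The cross-validation selector and the oracle are
$$\alpha_n\in\arg\min_{\alpha\in G_n}E_{B_n}P^1_{n,B_n}\ell_\alpha,\qquad \tilde\alpha_n\in\arg\min_{\alpha\in G_n}R_n(\alpha).\tag{1}$$

The term $L_{2,g_0}(f_{20})$ does not involve $\alpha$, so $\alpha_n$ is the selector of [1]. Both $\alpha_n$ and $\tilde\alpha_n$ depend on the whole sample, but neither depends on the realized value of $B_n$. As usual, the fitted losses and the tie-breaking rules are taken to be measurable.

## 3 Oracle inequalities for the super-learner

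### 3.1 Second time point

The following is Theorem 2 of [1], with the constant made explicit.

**Theorem 1.** *Suppose there are $M_1,M_2\in(0,\infty)$ such that, for every measurable $f$, the function $\ell=L_{2,g_0}(f)-L_{2,g_0}(f_{20})$ satisfies*
$$\sup_o|\ell(o)|\le M_1,\tag{2}$$
$$\operatorname{Var}_{P_0}\ell\le M_2\,P_0\ell.\tag{3}$$
*Then, for every $n$ and every $\lambda>0$,*
$$E_{P_0^n}R_n(\alpha_n)\le(1+\lambda)\,E_{P_0^n}\min_{\alpha\in G_n}R_n(\alpha)+C(\lambda)\frac{\log K(n)}{np_n},$$
*where*
$$C(\lambda)=4(2+\lambda)M_1+\frac{2(2+\lambda)^2}{\lambda}M_2 .$$

Since $P_0\ell\ge0$, the existence of $M_1$ and $M_2$ is equivalent to conditions (4) and (5) of [1]. The constant $C(\lambda)$ does not depend on the sample size, the library, the grid or the splitting scheme.

The same argument also controls the upper tail.

**Theorem 2.** *Under the conditions of Theorem 1,*
$$E_{P_0^n}\exp\Big[\frac{2np_n}{C(\lambda)}\Big\{R_n(\alpha_n)-(1+\lambda)\min_{\alpha\in G_n}R_n(\alpha)\Big\}\Big]\le K(n)^2 .$$
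*In particular, for each $x>0$, with probability at least $1-e^{-x}$,*
$$R_n(\alpha_n)\le(1+\lambda)\min_{\alpha\in G_n}R_n(\alpha)+C(\lambda)\frac{\log K(n)+x/2}{np_n}.$$

Both proofs use (2) and (3) only for the functions $\ell_\alpha$. It is therefore enough to check these conditions at the fits that the library can produce.

### 3.2 First time point

The first time point loss $L_{1,\eta}$ depends on a nuisance parameter $\eta=(d_{A(1)},g)$, which consists of a second time point rule and a treatment and censoring mechanism. Let $\hat\eta=\hat\eta(P^0_{n,B_n})$ be fitted on the training sample. Let $f_{1,\eta}$ be a measurably chosen minimizer of $P_0L_{1,\eta}(f)$ over functions of $V(0)$. For convex combinations $\hat f_{1,\alpha}$ of first time point estimators, set
$$\ell_\alpha=L_{1,\hat\eta}\big(\hat f_{1,\alpha}(P^0_{n,B_n})\big)-L_{1,\hat\eta}(f_{1,\hat\eta}),\tag{4}$$
and define $R_n$, $\alpha_n$ and $\tilde\alpha_n$ from these functions as before.

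**Theorem 3.** *If the functions in (4) almost surely satisfy (2) and (3) with nonrandom constants $M_1$ and $M_2$, then the conclusions of Theorems 1 and 2 hold for them.*

Here excess risk is measured at the fitted nuisance parameter. The result does not bound the error in $\hat\eta$ itself, for which see [3].

## 4 Examples

The first example evaluates the constants for the blip function loss, following the calculation in Section 5 of [1].

**Example 1 (squared error loss).** Let $L_{2,g_0}(f)=w(O)\{D(O)-f(X)\}^2$, with a weight $0\le w\le\bar w$ and a pseudo-outcome $|D|\le b$. Suppose all candidate fits take values in $[-b,b]$. We may take $f_{20}(X)=E_{P_0}[wD\mid X]/E_{P_0}[w\mid X]$, with $0/0=0$, and this also lies in $[-b,b]$. For a fitted $f$,
$$\ell=w\{(D-f)^2-(D-f_{20})^2\}=w(f_{20}-f)(2D-f-f_{20}).$$
The first form gives $|\ell|\le4\bar wb^2$. The second gives $P_0\ell=P_0\{w(f-f_{20})^2\}$ and $P_0\ell^2\le16\bar wb^2P_0\ell$. Hence $M_1=4\bar wb^2$ and $M_2=16\bar wb^2$ are admissible. □

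The second example shows why it matters that the minimum in Theorem 1 lies inside the expectation.

**Example 2 (a random oracle).** Let $L_{2,g_0}(f)=I(f(X)>0)$, so that $f_{20}=0$ and $M_1=M_2=1$ are admissible. Use two equal folds and two candidates, and let $G_n$ consist of the two vertices of the simplex. Suppose the first treatment is assigned by a fair coin. Let the first candidate return the constant $\xi\in\{0,1\}$ equal to the parity of the number of treated subjects in its training sample, and let the second return $1-\xi$.

The two folds produce independent fair bits $\xi_1,\xi_2$. The two values of $R_n$ are $(\xi_1+\xi_2)/2$ and $1-(\xi_1+\xi_2)/2$. Thus, for every even $n$,
$$E_{P_0^n}\min_\alpha R_n(\alpha)=\tfrac14,\qquad \min_\alpha E_{P_0^n}R_n(\alpha)=\tfrac12 .$$
The gap between the oracle and the best fixed candidate therefore cannot be absorbed into the remainder term. □

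## 5 Discussion

This article gave a direct proof of the oracle inequality in [1]. The difficulty particular to cross-validation with several splits is that the selector and the oracle both depend on every observation. Summing over pairs handles both dependencies at once, so that independence is needed only for a fixed pair on a fixed split.

We have not tried to optimize $C(\lambda)$. The maximal inequalities of [5] also cover unbounded losses and weaker variance conditions, which lie outside the theorem considered here.

## Appendix

### A Proof of Theorem 1

Let $E$ denote expectation over both the sample and $B_n$. Write $m=np_n$ and $K=K(n)$, and set
$$\delta=\frac{\lambda}{2+\lambda},\qquad t=\frac1{4M_1+2M_2/\delta}.$$
For $\alpha,\beta\in G_n$, define
$$h_{\alpha\beta}=t(\ell_\beta-\ell_\alpha),\qquad W_{\alpha\beta}=\prod_{i:B_n(i)=1}\exp\big\{h_{\alpha\beta}(O_i)-P_0h_{\alpha\beta}-\operatorname{Var}_{P_0}h_{\alpha\beta}\big\}.$$

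Given $B_n$ and the training sample, $h=h_{\alpha\beta}$ is a fixed function and the validation observations are i.i.d. from $P_0$. By (2), $|h-P_0h|\le4tM_1\le1$. Since $1+x\le e^x\le1+x+x^2$ for $|x|\le1$,
$$P_0e^{h-P_0h}\le1+\operatorname{Var}_{P_0}h\le e^{\operatorname{Var}_{P_0}h}.$$
Thus $W_{\alpha\beta}$ is conditionally a product of independent factors with mean at most one, and $EW_{\alpha\beta}\le1$.

Let $h_*$ and $W_*$ be the values of $h_{\alpha\beta}$ and $W_{\alpha\beta}$ at $(\alpha,\beta)=(\alpha_n,\tilde\alpha_n)$. Since $W_*\le\sum_{\alpha,\beta}W_{\alpha\beta}$, Jensen's inequality gives
$$m\,E\big[P^1_{n,B_n}h_*-P_0h_*-\operatorname{Var}_{P_0}h_*\big]=E\log W_*\le\log\sum_{\alpha,\beta}EW_{\alpha\beta}\le2\log K.\tag{5}$$

The three terms on the left satisfy
$$\begin{aligned}
E_{B_n}P^1_{n,B_n}h_*&\ge0,\\
E_{B_n}P_0h_*&=t\{R_n(\tilde\alpha_n)-R_n(\alpha_n)\},\\
E_{B_n}\operatorname{Var}_{P_0}h_*&\le t\delta\{R_n(\tilde\alpha_n)+R_n(\alpha_n)\}.
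\end{aligned}\tag{6}$$
The first two lines follow from the definitions of $\alpha_n$ and $R_n$. The third follows from $\operatorname{Var}(u-v)\le2\operatorname{Var}u+2\operatorname{Var}v$, condition (3), and $2tM_2\le\delta$.

Substituting (6) into (5) gives
$$(1-\delta)\,ER_n(\alpha_n)\le(1+\delta)\,ER_n(\tilde\alpha_n)+\frac{2\log K}{tm}.$$
Dividing by $1-\delta$ proves the theorem, because $(1+\delta)/(1-\delta)=1+\lambda$ and $2/\{t(1-\delta)\}=C(\lambda)$. □

### B Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Keep the notation of Appendix A and fix the sample. By (6) and Jensen's inequality for $E_{B_n}$,
$$\frac{2m}{C(\lambda)}\big\{R_n(\alpha_n)-(1+\lambda)R_n(\tilde\alpha_n)\big\}\le E_{B_n}\log W_*\le\log\sum_{\alpha,\beta}E_{B_n}W_{\alpha\beta}.$$
Exponentiate, take the expectation over the sample, and use $EW_{\alpha\beta}\le1$. This proves the first claim. The second follows from Markov's inequality at the level $K^2e^x$. □

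**Proof of Theorem 3.** The preceding proofs use only the definitions (1), the bounds (2) and (3) for each $\ell_\alpha$, and the fact that $\ell_\alpha$ is determined by $B_n$ and the training sample. All of these hold for the functions in (4). □
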